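# Downward from the Age Cap: A Short Proof of the Age-of-Actuation Threshold Theorem for Energy-Harvesting Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit transmission scheduling for an actuator that needs a delivered packet and one harvested energy unit for each action. Deliveries and energy arrivals are independent Bernoulli processes, and the battery is finite. For the Markov decision process with a capped age of actuation (AoA), Nikkhah, Ephremides, and Pappas proved that the optimal policy, with ties resolved by staying idle, has an AoA threshold at every battery level. We prove this theorem in a few lines, by downward induction on the age in the Bellman equation. The induction applies to every solution of that equation and uses no value iteration, no limit, and no case analysis over the battery. A separate argument shows that, if the channel can fail and the energy-arrival probability is positive, the thresholds are nonincreasing in the battery level. This answers their open question. We also give a short derivation of their formula for the average uncapped AoA under the always-transmit policy.

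## I. Introduction

A monitor is useful only while its information is recent. The Age of Information (AoI) [1] quantifies this by the time since the newest delivered sample was generated.

When packets are commands, delivery is only part of the task. An actuator with an empty battery can receive a command and still do nothing. The Age of Actuation (AoA), introduced by Nikkhah, Ephremides, and Pappas [2], therefore counts the time since the last completed action.

In [3], the same authors minimize the average AoA with a transmitter that observes the AoA and the battery. Their main structural result, [3, Theorem 2], says that at each battery level the optimal policy waits until the AoA reaches a threshold and transmits from then on. Their proof follows the iterates of relative value iteration (RVI), so it also needs a convergence theorem for that algorithm.

The iterates are unnecessary. The two largest ages have the same successor, so the Bellman equation compares them at once. That comparison settles the next pair of ages, and so on down to age one.

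### A. Related Work

We group the earlier work by whether decisions use the state.

*1) Randomized Policies:* The AoA under state-independent policies is analyzed in [2], [4]. The always-transmit policy belongs to this class, and [3] evaluates it through the joint stationary law of the age and the battery. We use instead the classical relation between backward and forward recurrence times of a stationary point process [5]. Stationary point-process methods are applied to the AoI in [6].

*2) Dynamic Policies:* The usual route to an age threshold has two steps: the value function increases with the age, and hence so does the benefit of transmitting. Examples include [7], [8], as well as [3]. The first step is commonly obtained from value iteration or from a discounted problem. We keep this outline, but obtain both steps from a single induction on the Bellman equation itself.

Arguing along the state variable is an old idea, used by Stidham and Weber [9] for queues with skip-free transitions. Fries and Ortiz [10] use induction on the state in a threshold proof for an AoI model. Banerjee and Ulukus [11, Theorem 7] use backward induction on the age to show that sampling is optimal at large ages, taking monotonicity of the value function as an input.

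For the battery, the closest result is due to Bacinoglu, Sun, Uysal, and Mutlu [12]. For a continuous-time source with Poisson energy arrivals, they derive nonincreasing thresholds from the diminishing value of stored energy. Our battery proof combines that idea with the standard method of propagating inequalities through the Bellman operator [13]. The property is not automatic, and it can fail in a model with several sources [14].

To our knowledge, the only earlier proof of the AoA-threshold theorem is the one in [3], and the battery question raised there has remained open.

### B. Contribution

Let $\mu$ be the channel success probability and $\lambda$ the energy-arrival probability.

- We give a short proof of [3, Theorem 2] for the same capped model and tie rule. It covers every solution of the Bellman equation, for all $\mu,\lambda\in[0,1]$ (Theorem 2).
- For $\mu<1$ and $\lambda>0$, we show by one contraction estimate that the solution exists and is the one computed by RVI (Theorem 1). This range contains the range $0<\mu,\lambda<1$ of [3, Theorem 1].
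- For $\mu<1$ and $\lambda>0$, we prove the battery-threshold property left open in [3, Remark 4] (Theorem 3).
- For $\mu,\lambda>0$, we rederive the uncapped always-transmit formula [3, Theorem 3] from a mean waiting time (Theorem 4).

No result of [3] is used. Theorems 3 and 4 play no part in the proof of Theorem 2.

## II. System Model

We recall the model of [3], in a form that treats all battery levels together.

### A. System Dynamics

In slot $k$, the transmitter first chooses $d(k)\in\{0,1\}$, where $1$ means transmit. The channel outcome $M(k)\sim\mathrm{Bernoulli}(\mu)$ and the energy arrival $\Lambda(k)\sim\mathrm{Bernoulli}(\lambda)$ are then drawn, independently of each other and of the past. We write $\bar\mu=1-\mu$ and $\bar\lambda=1-\lambda$.

The battery holds $B(k)\in\{0,\dots,B_m\}$ units at the end of slot $k$, with $B_m\ge1$. The usable energy in slot $k$ is $U(k)=B(k-1)+\Lambda(k)$. The actuation indicator and the new battery level are

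$$
\omega(k)=d(k)M(k)\mathbf 1\{U(k)\ge1\},\qquad B(k)=\min\{U(k)-\omega(k),\,B_m\}. \tag{1}
$$

### B. Considered Timeliness Metrics: AoI and AoA

The AoI resets to $1$ when $d(k)M(k)=1$. The AoA, denoted $A(k)$, resets to $1$ when $\omega(k)=1$. In any other slot, the respective age grows by one.

## III. Age of Actuation (AoA) Optimization

### A. MDP Characterization

As in [3], the Markov decision process (MDP) caps the AoA at $A_m\ge2$. We write $A^{\rm tr}=\min\{A+1,A_m\}$.

**States:** $s=(A,B)\in S=\{1,\dots,A_m\}\times\{0,\dots,B_m\}$.

**Actions:** $d\in\{0,1\}$.

**Instant Cost:** $A$, under either action.

**Dynamics:** Put $U=B+\Lambda$ and $\omega_d=dM\mathbf 1\{U\ge1\}$. By (1), the next state is

$$
s'=\begin{cases}(1,\,U-1), & \omega_d=1,\\ (A^{\rm tr},\,\min\{U,B_m\}), & \omega_d=0.\end{cases} \tag{2}
$$

This is the transition law in [3, (9)–(11)].

### B. Problem Formulation

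We minimize, over causal policies $\pi$, the average AoA

$$
\bar A^{\pi}=\limsup_{N\to\infty}\frac1{N+1}\sum_{k=0}^{N}\mathbb E^{\pi}[A(k)].
$$

### C. Optimality Analysis

For $h:S\to\mathbb R$, we adopt the convention $h(A,B_m+1)=h(A,B_m)$. By (2), the expected value of $h$ after action $d$ is

$$
Q_d(A,B)=\mathbb E\big[\omega_d\,h(1,U-1)+(1-\omega_d)\,h(A^{\rm tr},U)\big], \tag{3}
$$

where a term multiplied by a vanishing indicator is read as zero. Since $\omega_0=0$, the gain from transmitting is

$$
G(A,B)=Q_0(A,B)-Q_1(A,B)=\mathbb E\big[\omega_1\big(h(A^{\rm tr},U)-h(1,U-1)\big)\big]. \tag{4}
$$

The Bellman equation for a constant $g$ and a function $h$ is

$$
g+h(A,B)=(Th)(A,B):=A+\min\{Q_0(A,B),Q_1(A,B)\}. \tag{5}
$$

A solution defines the policy

$$
d^*(A,B)=\mathbf 1\{G(A,B)>0\}. \tag{6}
$$

This is the AoA-optimal policy of [3], including its rule of staying idle at ties. The next theorem records the standard facts behind that name.

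**Theorem 1.**

(i) For any $\mu,\lambda\in[0,1]$ and any solution of (5), the policy $d^*$ is optimal from every initial state, with average AoA $g$.

(ii) If $\mu<1$ and $\lambda>0$, then (5) has exactly one solution with $h(1,0)=0$, and the RVI iteration $h\mapsto Th-(Th)(1,0)$ converges to it.

*Proof.* See Appendix A. ∎

### D. Structural Property of the Results

The main theorem follows. Its proof uses only (3)–(6).

**Theorem 2** (AoA threshold)**.** Let $\mu,\lambda\in[0,1]$, and let $(g,h)$ be any solution of (5). For every $B$,

$$
d^*(A_2,B)=\begin{cases}1, & \text{if } d^*(A_1,B)=1 \text{ and } A_1\le A_2,\\ 0, & \text{if } d^*(A_1,B)=0 \text{ and } A_1\ge A_2.\end{cases} \tag{7}
$$

*Proof.* The age enters (3) and (4) only through $h(A^{\rm tr},\cdot)$, and it does so with nonnegative weights. Suppose that $A<A_m$ and

$$
h(A^{\rm tr},\cdot)\le h\big((A+1)^{\rm tr},\cdot\big). \tag{8}
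$$

Then none of $Q_0$, $Q_1$, $G$ decreases when $A$ is replaced by $A+1$. By (5), therefore,

$$
h(A,\cdot)+1\le h(A+1,\cdot)\qquad\text{and}\qquad G(A,\cdot)\le G(A+1,\cdot). \tag{9}
$$

For $A=A_m-1$, both sides of (8) equal $h(A_m,\cdot)$. For smaller $A$, (8) reads $h(A+1,\cdot)\le h(A+2,\cdot)$, which follows from (9) at age $A+1$. By downward induction, (9) holds for all $A<A_m$. Thus $G$ is nondecreasing in the age, and (6) gives (7). ∎

**Remark 1.** The tie rule hardly matters when $\mu\lambda>0$. By (4) and (9), $G(A+1,B)-G(A,B)\ge\mathbb E[\omega_1]\ge\mu\lambda$ for $A\le A_m-2$. The ages $A_m-1$ and $A_m$ have equal gains. Hence every tie rule that treats these two ages alike yields a threshold policy.

By Theorem 2, $d^*(A,B)=\mathbf 1\{A\ge\tau_B\}$ for some thresholds $\tau_B\in\{1,\dots,A_m\}\cup\{\infty\}$. Their order was observed numerically in [3].

**Theorem 3** (Battery threshold)**.** Let $\mu<1$ and $\lambda>0$. If $d^*(A,B_1)=1$ and $B_1\le B_2$, then $d^*(A,B_2)=1$. Equivalently,

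$$
\tau_0\ge\tau_1\ge\dots\ge\tau_{B_m}.
$$

*Proof.* See Appendix B. ∎

## IV. Age of Information (AoI) Optimization

Transmitting in every slot uses every channel success, so it minimizes the AoI. In this section the AoA is uncapped, as in the corresponding part of [3]. Put $x=\mu\bar\lambda$ and $y=\bar\mu\lambda$.

**Theorem 4.** Let $0<\mu,\lambda\le1$. Under the always-transmit policy, the limit $p_0=\lim_k\Pr\{B(k)=0\}$ exists, and the average AoA is

$$
\bar A^{*,I}=\frac1\mu+\frac{\bar\lambda}{\lambda}\,p_0=
\begin{cases}
\dfrac{\mu x^{B_m+1}-\lambda y^{B_m+1}}{\mu\lambda\,(x^{B_m+1}-y^{B_m+1})}, & \mu\ne\lambda,\\[3mm]
\dfrac{B_m+2-\mu}{\mu(B_m+1)}, & \mu=\lambda.
\end{cases} \tag{10}
$$

*Proof.* See Appendix C. ∎

**Remark 2.** The first expression in (10) is the mean wait for the next actuation. With probability $p_0$, the system first waits for energy, for $\bar\lambda/\lambda$ slots on average. It then waits $1/\mu$ slots on average for the channel.

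## V. Analysis of the Results

The following table compares the two proofs of the AoA-threshold theorem.

| Step | Proof in [3] | Proof here |
|---|---|---|
| Monotonicity of the value function | Induction over RVI iterates, with twelve expressions in three battery cases | One induction on the age, (8)–(9) |
| Passage to the optimal value function | Convergence of RVI | Not needed |
| Monotonicity of the gain | A second computation in three battery cases | Part of (9) |
| Existence of a solution | Recurrent classes of all stationary policies, aperiodicity, and cited MDP theorems | One contraction estimate |

The saving does not come from notation alone. An induction over iterates proves monotonicity for approximations, which must then be shown to converge. An induction over ages proves it for the solution directly. Theorem 1(ii) is needed only to know that a solution exists and that RVI finds it.

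The base case uses the age cap. Like [3, Theorem 2], Theorems 2 and 3 concern the capped MDP, with an arbitrary cap. We make no claim about optimal policies of the uncapped MDP.

## VI. Conclusion

For the capped MDP, the AoA-threshold theorem follows by reading the Bellman equation downward from the largest age. When $\mu<1$ and $\lambda>0$, the thresholds are also nonincreasing in the stored energy. For $\mu,\lambda>0$, the average uncapped AoA of the always-transmit policy equals a mean waiting time, which can be computed without the joint law of the age and the battery.

## Appendix A: Proof of Theorem 1

Both arguments are standard in form; see [15] for the verification argument and for span contractions.

### A. Proof of Theorem 1(i)

Under any causal policy, (5) gives

$$
g+\mathbb E\,h(s(k))\le\mathbb E\,A(k)+\mathbb E\,h(s(k+1)),
$$

with equality under $d^*$. Sum over $k=0,\dots,N$ and divide by $N+1$. Since $h$ is bounded, letting $N\to\infty$ gives $\bar A^\pi\ge g$, with equality for $d^*$. ∎

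### B. Proof of Theorem 1(ii)

The event $\{M=0,\Lambda=1\}$ has probability $y=\bar\mu\lambda>0$. On this event, either action moves $s=(A,B)$ to $\sigma(s)=(A^{\rm tr},\min\{B+1,B_m\})$. For $n=\max\{A_m,B_m\}$, the map $\sigma^n$ sends every state to $s_m=(A_m,B_m)$.

Given functions $f$ and $f'$ on $S$, put $u_k=T^kf-T^kf'$. Using in both terms an action that is minimizing for $T^kf'$, we obtain

$$
u_{k+1}(s)\le y\,u_k(\sigma(s))+(1-y)\max u_k .
$$

In particular, $\max u_k\le\max u_0$. Iterating gives $u_n\le y^nu_0(s_m)+(1-y^n)\max u_0$. Exchanging $f$ and $f'$ gives the matching lower bound with $\min u_0$. Hence, with $\operatorname{sp}u=\max u-\min u$,

$$
\operatorname{sp}(T^nf-T^nf')\le(1-y^n)\operatorname{sp}(f-f').
$$

Let $Rf=Tf-(Tf)(1,0)$. Since $T$ commutes with adding constants, $R^n$ is a contraction on the space $\{f:f(1,0)=0\}$ with norm $\operatorname{sp}$. By Banach's fixed-point theorem, $R^n$ has a unique fixed point $h$, and its iterates converge to $h$ from every starting point. Therefore $R^kf\to h$ for every $f$. Also, $Rh$ is a fixed point of $R^n$, so $Rh=h$. The fixed points of $R$ are exactly the solutions of (5) with $h(1,0)=0$, where $g=(Th)(1,0)$. ∎

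## Appendix B: Proof of Theorem 3

For any $h:S\to\mathbb R$ and $1\le B\le B_m+1$, define

$$
m(A,B)=h(A,B-1)-h(A,B),\qquad \phi(A,B)=h(A^{\rm tr},B)-h(1,B-1).
$$

Thus $m(A,B)$ is the value of the $B$-th stored unit, and $m(A,B_m+1)=0$. For $1\le B\le B_m$, put $\hat m(A,B)=\bar\lambda\, m(A,B)+\lambda\, m(A,B+1)$. The definitions, together with (3) and (4), give

$$
G(A,0)=\mu\lambda\,\phi(A,1),\qquad G(A,B)=\mu\big[\bar\lambda\,\phi(A,B)+\lambda\,\phi(A,B+1)\big], \tag{11}
$$

$$
\phi(A,B+1)-\phi(A,B)=m(1,B)-m(A^{\rm tr},B+1), \tag{12}
$$

$$
Q_0(A,B-1)-Q_0(A,B)=\hat m(A^{\rm tr},B), \tag{13}
$$

for $1\le B\le B_m$. Consequently,

$$
G(A,B)-G(A,B-1)=\mu\big[\hat m(1,B-1)-\hat m(A^{\rm tr},B)\big],\qquad 2\le B\le B_m. \tag{14}
$$

Let $\mathcal C$ be the set of functions $h$ with the following properties:

- **(C1)** $h$ is nondecreasing in $A$.
- **(C2)** $m$ is nondecreasing in $A$.
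- **(C3)** $m(A,B+1)\le m(1,B)$ for all $A$ and all $1\le B\le B_m$.

Write $G^+=\max\{G,0\}$. We compare $G^+$ across battery levels because the comparison below between levels $0$ and $1$ controls only the positive part of $G$.

**Lemma 1.** If $h\in\mathcal C$, then $J(A,B):=G^+(A,B)-G^+(A,B-1)\ge0$ for $1\le B\le B_m$.

*Proof.* For $B\ge2$, the bracket in (14) is nonnegative by (C3). For $B=1$, (12) and (C3) give $\phi(A,2)\ge\phi(A,1)$. Then (11) gives $G(A,0)\le\lambda G(A,1)$, so $G^+(A,0)\le G^+(A,1)$. ∎

**Lemma 2.** If $h\in\mathcal C$, then $Th\in\mathcal C$.

*Proof.* Let $m'$ be defined from $Th$ as $m$ is from $h$. Since $Th=A+Q_0-G^+$, (13) gives

$$
m'(A,B)=\hat m(A^{\rm tr},B)+J(A,B),\qquad 1\le B\le B_m. \tag{15}
$$

*Property (C1).* By (3), (4), and (C1) for $h$, the functions $Q_0$, $Q_1$, and $G$ are nondecreasing in $A$. Hence so is $Th$.

*Property (C3).* We first claim that $m'(A,B+1)\le\hat m(1,B)$.

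For $B<B_m$, the map $t\mapsto t^+$ is $1$-Lipschitz and the bracket in (14) is nonnegative. Therefore

$$
J(A,B+1)\le\hat m(1,B)-\hat m(A^{\rm tr},B+1),
$$

and the claim follows from (15). For $B=B_m$, the claim reads $0\le\bar\lambda\, m(1,B_m)$, which holds by (C3).

By the claim, (C2), Lemma 1, and (15),

$$
m'(A,B+1)\le\hat m(1,B)\le\hat m(2,B)\le m'(1,B).
$$

*Property (C2).* Fix $1\le B\le B_m$. Since $J\ge0$ and $G^+\ge0$, we have

$$
J(A,B)=\max\{0,\;G(A,B)-G^+(A,B-1)\}.
$$

So (15) becomes $m'(A,B)=\max\{X,\min\{Y,Z\}\}$, where

$$
X=\hat m(A^{\rm tr},B),\qquad Y=X+G(A,B),\qquad Z=Y-G(A,B-1).
$$

Both $X$ and $Y$ are nondecreasing in $A$. By (11), (12), and (14),

$$
Z=\begin{cases}
\bar\mu\,\hat m(A^{\rm tr},B)+\mu\,\hat m(1,B-1), & B\ge2,\\[1mm]
\bar\lambda\, m(A^{\rm tr},1)+\bar\mu\lambda\, m(A^{\rm tr},2)+\mu\lambda\, m(1,1)+\mu\bar\lambda\,\phi(A,1), & B=1.
\end{cases}
$$

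Every term is nondecreasing in $A$, by (C1) and (C2). Hence so is $m'(A,B)$. ∎

The set $\mathcal C$ is closed, contains the zero function, and is unchanged by adding constants. By Lemma 2 and Theorem 1(ii), it contains the solution of (5). By Lemma 1, $G(A,B_1)>0$ then implies $G(A,B_2)>0$ for every $B_2\ge B_1$. With (6), this proves Theorem 3. ∎

## Appendix C: Proof of Theorem 4

Under the always-transmit policy, the battery is a birth–death chain on $\{0,\dots,B_m\}$ that moves up with probability $y$ and down with probability $x$. Every state has a positive holding probability, so the law of $B(k)$ converges to a limit $p$. Let $W$ be the slot of the first actuation when $B(0)$ has law $p$.

If $B(0)\ge1$, energy remains available until the first actuation, so $W$ is geometric with mean $1/\mu$. If $B(0)=0$, an average of $\bar\lambda/\lambda$ slots precede the first energy arrival, and the same geometric wait starts in the arrival slot. Hence

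$$
\mathbb E\,W=\frac1\mu+\frac{\bar\lambda}{\lambda}\,p_0 .
$$

Let $F_{k,j}$ be the event that slots $k-j+1,\dots,k$ contain no actuation. Then

$$
A(k)=1+\sum_{j=1}^{k}\mathbf 1_{F_{k,j}}+(A(0)-1)\mathbf 1_{F_{k,k}} .
$$

For fixed $j$, the law of $B(k-j)$ tends to $p$, so $\Pr(F_{k,j})\to\Pr\{W>j\}$. Also, $\Pr(F_{k,j})\le(1-\mu\lambda)^j$, because $M=\Lambda=1$ forces an actuation. Dominated convergence gives

$$
\mathbb E\,A(k)\to1+\sum_{j\ge1}\Pr\{W>j\}=\mathbb E\,W,
$$

which proves the first equality in (10).

If $\mu=\lambda=1$, both expressions in (10) equal $1$. Otherwise, detailed balance gives $p_b\propto y^bx^{B_m-b}$, with $0^0=1$. For $\mu=\lambda$, this yields $p_0=1/(B_m+1)$. For $\mu\ne\lambda$, we have $x-y=\mu-\lambda$, and so

$$
p_0=\frac{(\mu-\lambda)\,x^{B_m}}{x^{B_m+1}-y^{B_m+1}} .
$$

Substituting these values, with $\bar\lambda/\lambda=x/(\mu\lambda)$, gives the second equality in (10). ∎
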